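# Low Entanglement Ground States of Generic Qudit Chains Below the Frustration Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a chain of $N$ qudits of dimension $d$ whose nearest-neighbor terms are independent Haar random projectors of rank $r$. Movassagh conjectured that for $d\le r\le d^2/4$ all the ground states have exponentially large Schmidt rank. We show that for $r<d^2/4$ no such bound can survive truncation or be strengthened to a volume law.

For every $r<d^2/4$ we first construct an exact ground state whose expected truncation error at each cut tends to zero with the retained rank, uniformly in $N$. Its expected entanglement entropy is $O(N^{1-\alpha})$ for some $\alpha>0$. We then take $r\le(1/4-\delta)d^2$, with $d$ large enough in terms of $\delta$, and obtain an area law: the expected entropy at every cut is $O(\log d)$, independently of $N$. This order is optimal when $r/d^2$ is also bounded below. No spectral gap is assumed. The exact Schmidt rank and the critical case $r=d^2/4$ are not treated.

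## 1. Motivation

Consider the Hamiltonian

$$H=\sum_{k=1}^{N-1}P_k$$

on $(\mathbb C^d)^{\otimes N}$, where $P_k$ acts on sites $k,k+1$ and $P_1,P_2,\dots$ are independent complex Haar random projectors of rank $r\ge1$. Movassagh, Farhi, Goldstone, Nagaj, Osborne and Shor [2] showed that long chains are unfrustrated exactly when $r\le d^2/4$, and that product ground states exist when $r<d$. In the remaining regime, $d\le r\le d^2/4$, their Matrix Product State (MPS) simulations converged slowly, which they attributed to entanglement. Chapter 5 of Movassagh's thesis [1] shows that some ground state there has exponential Schmidt rank, and conjectures that all of them do.

The Schmidt rank counts coefficients however small they are. What an MPS simulation feels is their weight. Could the conjecture be improved to say that every ground state has a large entropy, or stays far from all states of bounded rank? We prove that it cannot, anywhere below the threshold.

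*Main results.* For a unit vector $\psi$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared Schmidt coefficients across the cut between sites $x$ and $x+1$. Put

$$S_x(\psi)=-\sum_i\lambda_i\log\lambda_i,\qquad \varepsilon_x(\psi,\chi)=\sum_{i>\chi}\lambda_i ,$$

with logarithms in base 2. A *random ground state* is a unit vector in $\ker H$ that depends on $H$ and on auxiliary randomness. The symbol $\mathbb E$ averages over both.

**Theorem 1 (The Truncation Theorem).** *Let $r<d^2/4$. There are $\alpha\in(0,1)$ and $K$, depending only on $d$ and $r$, and for every $N$ a random ground state $\psi$, such that for all cuts $x$ and all $\chi\ge2$,*

$$\mathbb E\,\varepsilon_x(\psi,\chi)\le K(\log\chi)^{-\alpha},\qquad \mathbb E\,S_x(\psi)\le KN^{1-\alpha}.$$

**Theorem 2 (The Area Law).** *Let $0<\delta<1/4$ and $\alpha\ge2$. There are $d_0$ and $K$, depending only on $\delta$ and $\alpha$, with the following property. If $d\ge d_0$ and $r\le(1/4-\delta)d^2$, then for every $N$ there is a random ground state $\psi$ such that for all cuts $x$ and all integers $L\ge1$,*

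$$\mathbb E\,\varepsilon_x(\psi,d^{2L})\le KL^{-\alpha},\qquad \mathbb E\,S_x(\psi)\le K\log d .$$

*Moreover, for almost every sequence $P_1,P_2,\dots$ and all large $N$, some ground state has $\frac1{N-1}\sum_xS_x\le K\log d$.*

**Theorem 3.** *Let $\delta>0$ and $\delta d^2\le r\le d^2/4$, and fix a cut $x$. With probability tending to one as $d\to\infty$, uniformly in $r$, $N$ and $x$, every ground state has $S_x\ge\frac\delta8\log d$.*

| Parameter range | Expected least entropy of a ground state at a cut |
|---|---|
| $r<d$ | $0$, by [2] |
| $r<d^2/4$, any $d$ | $O(N^{1-\alpha})$ |
| $\delta d^2\le r\le(\frac14-\delta)d^2$, $d\ge d_0(\delta)$ | $\Theta(\log d)$ for all $N$ |

Comment: The threshold $d_0$ does not depend on $N$. Theorem 2 therefore covers chains so long that they contain every kind of atypical region.

*Previous work.* For $r\ge d$ the constructions of [2] have exponentially growing Schmidt rank, so they bound the entropy only linearly in $N$. We know of no published sublinear bound in this regime.

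The area laws of Hastings [3] and of Arad, Landau and Vazirani [4] need a gap. So does the one-dimensional mutual information bound of Arad, Firanko and Jain [5] for degenerate ground spaces. Lemm [6] obtained a gap, with positive probability, for translation-invariant chains of small rank. With independent terms, however, rare regions close the gap [7]. The area law of de Beaudrap, Osborne and Eisert [8] is special to qubits. Bounds in terms of subsystem degeneracy, such as that of Garratt and Abanin [9], are linear in $N$ here.

Counting ground states does bound the mutual information of the maximally mixed ground state; compare [10] for Temperley–Lieb chains. Counting alone does not produce a weakly entangled pure state, because a random subspace of the same relative dimension contains none [11].

*Overview.* We glue ground states of two halves of the chain across a bond. This creates little entanglement unless the gluing equations have small singular values, and nearly dependent constraints anywhere in the chain could cause these. The new ingredient is the Insulation Theorem of Section 3. It says that at the center of a well-behaved stretch, the *fraction* of small singular values is exponentially small in the length of the stretch, however ill-conditioned the rest of the chain is. Section 4 turns this into entanglement bounds. Sections 5 and 6 show that such stretches occur often enough, and Section 7 proves the lower bound.

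Several tools are borrowed. The gluing equations are the matching method of [1], and the classical chain of Section 5 adapts the appendix of [2]. The nested projectors of Section 3 come from Nachtergaele's martingale method [12], and the iteration is in the spirit of Widman's hole-filling [13]. The polynomial filter and the passage from Schmidt tails to entropy follow [3, 4]. The random ground state is the zero temperature case of White's minimally entangled typical thermal states [14]. Section 6 relies on a theorem of Chen, Garza-Vargas and van Handel [15].

## 2. Set Up

Until Section 7 we assume $r<d^2/4$. Let $R_k$ be the range of $P_k$. For an interval $I=[a,b]$, let $W_I$ be the space of states on $I$ annihilated by $P_a,\dots,P_{b-1}$, and let $G_I$ project onto it. For the empty interval $W=\mathbb C$ and $G=1$. We abbreviate $G_k=G_{[1,k]}$, suppress tensor factors of the identity, and write $\|\cdot\|_2$ for the Frobenius norm.

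### 2.1 Counting solutions

Define $D_0=1$, $D_1=d$ and $D_n=dD_{n-1}-rD_{n-2}$. We use the following result of [2] and [1, Chapter 4]: *for every choice of rank $r$ projectors, $\dim W_I\ge D_{|I|}$, and equality holds with probability one.* We assume equality for all intervals from now on.

Let $f>g$ be the roots of $z^2-dz+r$, and put $t=1-g/f\in(0,1)$. From $D_n=(f^{n+1}-g^{n+1})/(f-g)$ one gets, for $n,u,v\ge1$,

$$D_n\ge fD_{n-1}\ge\tfrac d2D_{n-1},\qquad D_{u+v}=D_uD_v-rD_{u-1}D_{v-1}.\tag{1}$$

Since $r/f^2=g/f$, it follows that

$$t\,D_uD_v\le D_{u+v}\le D_uD_v.\tag{2}$$

### 2.2 Matching solutions

For $a\le k<b$, the *matching map* of $[a,b]$ at $k$ is

$$C:\;W_{[a,k]}\otimes W_{[k+1,b]}\longrightarrow W_{[a,k-1]}\otimes R_k\otimes W_{[k+2,b]},\qquad C\psi=P_k\psi .$$

Its kernel is $W_{[a,b]}$, and its adjoint is $C^\dagger z=G_{[a,k]}G_{[k+1,b]}z$.

Fix $\sigma\in(0,1)$, to be chosen in Sections 5 and 6. The *soft modes* of $C$ are its orthonormal right singular vectors with singular value in $(0,\sigma/2)$.

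**Definition.** The interval $[a,b]$ is *stiff* if each of its matching maps satisfies $\|C^\dagger z\|\ge\sigma\|z\|$ for all $z$ in its target space. It is *right-extendable* if

$$\operatorname{Tr}_{[k+1,b]}G_{[a,b]}\ge\sigma D_{b-k}\,G_{[a,k]}\qquad(a\le k\le b).\tag{3}$$

*Left-extendable* is the mirror image of this condition.

Eq. (3) says that every solution on the left piece is compatible with a fixed share of the solutions on the right piece. All three properties depend only on the projectors inside the interval.

Choose the least integers $m$ and $\ell$ with

$$(1+\sigma^2/4)^{-m}\le\frac{\sigma^3}{32},\qquad \ell\ge\frac{128\,m}{t\,\sigma^3}.\tag{4}$$

They depend on $\sigma$ and $t$, but not otherwise on $d$.

**Definition.** For $j\ge2$, the segment $[k-j\ell+1,\,k+j\ell]$ is an *insulator of depth $j$* centered at $k$ if its subintervals of at most $4\ell$ sites satisfy the following: all are stiff, those in the left half are right-extendable, and those in the right half are left-extendable.

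## 3. The Insulation Theorem

**Theorem 4 (The Insulation Theorem).** *Suppose $\dim W_I=D_{|I|}$ for all intervals $I$, and $[1,N]$ contains an insulator of depth $j$ centered at $k$. Then the matching map of $[1,N]$ at $k$ has at most $12\,\ell\,t^{-1}2^{-j}D_N$ soft modes.*

To prove this we track how much the constraint at site $k$ remembers of the chain to the left of a site $a\le k$. Put

$$\Delta_k=G_{k-1}-G_k,\qquad \beta_{a,k}=\Delta_kG_{[a,k]}=G_{k-1}G_{[a,k]}-G_k .$$

The $\Delta_k$ are mutually orthogonal projectors. The martingale method would ask for $\|\beta_{a,k}\|$ to be small, which we cannot guarantee. We count its large singular values instead. Regarding $\beta_{a,k}$ as an operator on sites $1,\dots,k$, define the *leak*

$$\nu(a,k)=\frac{\#\{\text{singular values of }\beta_{a,k}\text{ greater than }\sigma/4\}}{D_k}.$$

By Eq. (1), $\operatorname{rank}\Delta_k=dD_{k-1}-D_k\le D_k$, so $\nu\le1$.

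The leak from the right, $\nu'(k,b)$, is defined in the same way from $\beta'=G_{[k+2,N]}G_{[k+1,b]}-G_{[k+1,N]}$ on sites $k+1,\dots,N$, with denominator $D_{N-k}$. Note that $\nu'(k,N)=0$.

### 3.1 Soft modes come from leaks

**Lemma 1.** *Let $[a,b]\subseteq[1,N]$ be stiff and $a\le k<b$. The matching map $C$ of $[1,N]$ at $k$ has at most $\big(2\nu(a,k)+\nu'(k,b)\big)D_N/t$ soft modes.*

*Proof.* Write $\beta=\beta_{a,k}$ and take $z\in W_{[1,k-1]}\otimes R_k\otimes W_{[k+2,N]}$. Then

$$G_{[a,k]}G_{[k+1,b]}z=C^\dagger z+\big(\beta^\dagger\otimes G_{[k+1,b]}G_{[k+2,N]}\big)z+\big(G_k\otimes\beta'^\dagger\big)z .$$

By stiffness the left side has norm at least $\sigma\|z\|$.

On sites $k+1,\dots,N$, the contraction $G_{[k+1,b]}G_{[k+2,N]}$ has rank at most $dD_{N-k-1}\le2D_{N-k}$. Hence the two operators in parentheses have at most $2\nu D_kD_{N-k}$ and $\nu'D_kD_{N-k}$ singular values above $\sigma/4$, respectively.

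It follows that $\|C^\dagger z\|\ge\frac\sigma2\|z\|$ on a subspace of codimension at most $(2\nu+\nu')D_kD_{N-k}$. The min-max principle and Eq. (2) finish the proof. ∎

### 3.2 Leaks decay

**Lemma 2.** *Let $B_0,B_1,B_2$ be consecutive blocks of $\ell$ sites. Let $a_0$ and $a_1$ be the first sites of $B_0$ and $B_1$, and let $b$ be the last site of $B_2$. If $[a_0,b]$ is stiff and $[a_1,b]$ is right-extendable, then*

$$\sum_{k\in B_2}\nu(a_1,k)\le\frac12\sum_{k\in B_1}\nu(a_0,k).$$

*Proof.* Call the two sums $\Lambda_2$ and $\Lambda_1$. We work on the sites $[1,b]$. Remove the bond to the left of $a_1$, and let

$$\hat W=W_{[1,a_1-1]}\otimes W_{[a_1,b]},$$

with projector $\hat G$. For $\psi\in\hat W$ put $u_k=(G_k-G_b)\psi$. Then

$$\|u_{k-1}\|^2=\|u_k\|^2+\|\Delta_k\psi\|^2.\tag{5}$$

*Step 1: outside a small subspace, $u_k$ decays across $B_1$.* For $k\in B_1$, let $C_k$ be the matching map of $[1,b]$ at $k$. The vector $u_k$ lies in the domain of $C_k$ and is orthogonal to its kernel. Since $P_k\psi=0$ and $P_k$ commutes with $G_{k-1}$,

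$$C_ku_k=P_kG_k\psi=-P_k\Delta_k\psi .$$

If $u_k$ is orthogonal to the soft modes of $C_k$, this gives $\|\Delta_k\psi\|\ge\frac\sigma2\|u_k\|$. Eq. (5) then yields

$$\|u_k\|^2\le(1+\sigma^2/4)^{-1}\|u_{k-1}\|^2 .$$

By Lemma 1 with $N=b$, that orthogonality amounts to at most $2\nu(a_0,k)D_b/t$ linear conditions on $\psi$.

Impose these conditions only at the $m$ sites of $B_1$ with the smallest $\nu(a_0,k)$. Let $U\subseteq\hat W$ be the resulting subspace, and let $F$ project onto its orthogonal complement in $\hat W$. Then

$$\operatorname{Tr}F\le\frac{2m}{t\ell}\,\Lambda_1D_b.\tag{6}$$

For $\psi\in U$ and $k\in B_2$, Eqs. (4) and (5) give $\|\Delta_k\psi\|^2\le\|u_{k-1}\|^2\le\frac{\sigma^3}{32}\|\psi\|^2$. That is,

$$\|\Delta_k(\hat G-F)\|^2\le\sigma^3/32\qquad(k\in B_2).\tag{7}$$

*Step 2: each leak in $B_2$ uses up part of $F$.* Fix $k\in B_2$ and put $\beta=\beta_{a_1,k}$. Let $Y$ project onto the left singular vectors of $\beta$ with singular value above $\sigma/4$. Its rank on the first $k$ sites is $n=\nu(a_1,k)D_k$.

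We have $\Delta_k\hat G=\beta\hat G$ and $\beta\,G_{a_1-1}G_{[a_1,k]}=\beta$. Extendability therefore gives

$$\|Y\Delta_k\hat G\|_2^2=\operatorname{Tr}\!\big[Y\beta\,(\operatorname{Tr}_{[k+1,b]}\hat G)\,\beta^\dagger Y\big]\ge\sigma D_{b-k}\operatorname{Tr}[Y\beta\beta^\dagger Y]\ge\frac{\sigma^3}{16}\,nD_{b-k}.$$

On the other hand, the range of $Y\Delta_k\hat G$ lies in $\operatorname{range}(Y)\otimes W_{[k+1,b]}$, so its rank is at most $nD_{b-k}$. By Eq. (7),

$$\|Y\Delta_k\hat G\|_2^2=\|Y\Delta_kF\|_2^2+\|Y\Delta_k(\hat G-F)\|_2^2\le\|\Delta_kF\|_2^2+\frac{\sigma^3}{32}\,nD_{b-k}.$$

Comparing the two bounds and using $D_kD_{b-k}\ge D_b$, we obtain

$$\frac{\sigma^3}{32}\,\nu(a_1,k)\,D_b\le\|\Delta_kF\|_2^2 .$$

*Step 3: sum over $B_2$.* The $\Delta_k$ are mutually orthogonal, so $\sum_k\|\Delta_kF\|_2^2\le\operatorname{Tr}F$. Eqs. (6) and (4) now give

$$\Lambda_2\le\frac{64\,m}{t\sigma^3\ell}\,\Lambda_1\le\frac12\Lambda_1.\qquad∎$$

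Comment: The gain is the ratio $m/\ell$. We pay for the exceptional subspace at only $m$ bonds, and all $\ell$ bonds of the next block have to share it.

*Proof of Theorem 4.* Divide the left half of the insulator into $j$ blocks of $\ell$ sites. Measure the leaks in each block from the first site of the preceding block. In the second block they sum to at most $\ell$. By Lemma 2, in the last block they sum to at most $\ell\,2^{2-j}$. In particular,

$$\nu(k-2\ell+1,k)\le4\ell\,2^{-j}.$$

The mirror argument gives the same bound for $\nu'(k,k+2\ell)$. Now apply Lemma 1 to the stiff interval $[k-2\ell+1,k+2\ell]$. ∎

## 4. From Insulators to Ground States

The operator Schmidt rank across a cut is the least number of product operators that sum to the given operator.

**Lemma 3.** *Suppose $[x+1,x+L]$ contains an insulator of depth $j$. For every $N>x$ there is an operator $\tilde G$, of operator Schmidt rank at most $d^{2L}$ across $x$, with*

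$$\|G_N-\tilde G\|_2^2\le13\,\ell\,t^{-1}2^{-j}D_N .$$

*Proof.* If $N\le x+L$, take $\tilde G=G_N$. Otherwise let $k$ be the center of the insulator, put $\Pi=G_{[1,k]}G_{[k+1,N]}$, and set

$$\tilde G=\big(\Pi(1-P_k)\big)^{j\ell}\,\Pi .$$

Across $k$, the operator $\Pi$ is a product and $1-P_k$ has operator Schmidt rank at most $d^2$. Moving the cut by one site costs at most another factor $d^2$. The rank across $x$ is therefore at most $d^{2(j\ell+k-x)}\le d^{2L}$.

Both $\tilde G$ and $G_N$ vanish off the range of $\Pi$. On that range $\tilde G=(1-C^\dagger C)^{j\ell}$, where $C$ is the matching map of $[1,N]$ at $k$, and $G_N$ projects onto $\ker C$. Each soft mode contributes at most $1$ to the squared error. The other nonzero singular values contribute in total at most

$$(1-\sigma^2/4)^{2j\ell}D_kD_{N-k}\le2^{-j}D_N/t .$$

Theorem 4 completes the proof. ∎

We can now define the ground state. Pick a string $s\in\{1,\dots,d\}^N$ with probability $\langle s|G_N|s\rangle/D_N$, and put

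$$\psi=\frac{G_N|s\rangle}{\|G_N|s\rangle\|}.\tag{8}$$

This definition does not refer to any cut.

**Lemma 4.** *Suppose that for some $\gamma>0$ and all $j\ge2$, a given segment of $2j\ell$ sites is an insulator with probability at least $e^{-\gamma j}$. Put $\alpha=(\ln2)/(2\gamma)$. There is $K=K(\sigma,t,\gamma)$ such that the state (8) satisfies*

$$\mathbb E\,\varepsilon_x(\psi,d^{2L})\le KL^{-\alpha}\quad(L\ge1),\qquad \mathbb E\,S_x(\psi)\le K\log d\sum_{L=1}^NL^{-\alpha}.$$

*If $\alpha>1$, then with probability one, for all large $N$, some ground state has $\frac1{N-1}\sum_xS_x\le K\log d$.*

*Proof.* Let $e_{x,L}=\min(1,13\ell t^{-1}2^{-j})$, where $j$ is the largest depth of an insulator in $[x+1,x+L]$. Put $e_{x,L}=1$ if there is none.

The vector $\tilde G|s\rangle$ of Lemma 3 has Schmidt rank at most $d^{2L}$. Also, $\varepsilon_x(\psi,\chi)$ is the squared distance from $\psi$ to the vectors of Schmidt rank at most $\chi$. Averaging over $s$ alone gives, for every $N>x$,

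$$\mathbb E_s\,\varepsilon_x(\psi,d^{2L})\le\frac1{D_N}\sum_s\|(G_N-\tilde G)|s\rangle\|^2=\frac{\|G_N-\tilde G\|_2^2}{D_N}.$$

Hence $\mathbb E_s\,\varepsilon_x(\psi,d^{2L})\le e_{x,L}$.

The interval $[x+1,x+L]$ contains $\lfloor L/(2j\ell)\rfloor$ disjoint segments of $2j\ell$ sites, and these are independent. So for each $j\ge2$,

$$\mathbb E\,e_{x,L}\le13\ell t^{-1}2^{-j}+\exp\!\big(-e^{-\gamma j}\lfloor L/(2j\ell)\rfloor\big).$$

For large $L$ take $j=\lfloor(\ln L)/(2\gamma)\rfloor$. Then $2^{-j}\le2L^{-\alpha}$ and $e^{-\gamma j}\ge L^{-1/2}$, so $\mathbb E\,e_{x,L}\le KL^{-\alpha}$. This proves the first bound.

For the entropy, draw an index $i$ with probability $\lambda_i$, and let $J$ be the least integer $J\ge0$ with $i\le d^{2J}$. Comparison with the distribution $2^{-J-1}$ shows that the entropy of $J$ is at most one plus its mean. Given $J$, the entropy of $i$ is at most $2J\log d$. The mean of $J$ is $\sum_{L\ge0}\varepsilon_x(\psi,d^{2L})$. Therefore

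$$S_x(\psi)\le1+(1+2\log d)\sum_{L\ge0}\varepsilon_x(\psi,d^{2L}).$$

The terms with $L>N$ vanish, which gives the second bound.

Finally, for every $N$,

$$\mathbb E_s\,S_x(\psi)\le\xi_x:=1+(1+2\log d)\sum_{L\ge0}e_{x,L}.$$

The $\xi_x$ are shifts of one function of the independent sequence $(P_k)$. If $\alpha>1$ their mean is $O(\log d)$, and by the ergodic theorem their averages converge to it almost surely. For each $N$, some string $s$ does at least as well as the average over $s$. ∎

It remains to estimate $\gamma$. Any finite value gives Theorem 1, while a small value gives an area law.

## 5. Insulators for Every Rank: A Classical Chain

*Proof of Theorem 1.* Take $\sigma=t/4$ and $h=\lfloor d/2\rfloor$. Since $r$ is an integer, $r\le h(d-h)$.

On a segment of $2j\ell$ sites, split the basis letters of site $i$ into disjoint sets $A_i$ and $X_i$. Their sizes $(|A_i|,|X_i|)$ are $(h,d-h)$ in the left half and $(d-h,h)$ in the right half. Let $P_i$ forbid $r$ pairs of letters from $X_i\times A_{i+1}$. This is possible at every bond, including the central one. Use one fixed choice throughout the left half, one throughout the right half, and one at the center.

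In this chain $W_I$ is spanned by the strings with no forbidden pair. A letter of $X_k$ can follow any letter, and a letter of $A_{k+1}$ can precede any letter. Hence the target of every matching map lies in its domain, and $C^\dagger z=z$. All intervals are thus stiff with constant $1$. In particular the matching maps are onto, so $\dim W_I=D_{|I|}$.

Now take an allowed string in the left half and extend it to the right by $v\ge1$ sites within that half. Its last letter excludes at most $h$ choices of the next letter, and each such letter begins at most $D_{v-1}$ allowed strings. The number of extensions is at least

$$D_v-hD_{v-1}\ge\Big(1-\frac d{2f}\Big)D_v=\frac t2D_v .$$

The partial trace in Eq. (3) is diagonal, with these numbers as its entries. So Eq. (3) holds with $2\sigma$ in place of $\sigma$. The right half is symmetric.

Next perturb the projectors. The dimension of $W_I$ cannot rise under a small perturbation, and it cannot fall below $D_{|I|}$. Therefore $G_I$ is continuous at the classical chain, and the inequalities above persist nearby with constant $\sigma$.

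Only finitely many patterns of at most $4\ell$ sites occur, whatever $j$ is. Hence there is an $\eta>0$, independent of $j$, such that the segment is an insulator whenever each projector is within $\eta$ of its classical value. Each of these independent events has probability at least some $p_0\in(0,1)$. So the segment is an insulator with probability at least $p_0^{2j\ell}$.

Lemma 4 now applies, and we may enlarge $\gamma$ so that $\alpha<1$. Taking $L=\lfloor\log\chi/(2\log d)\rfloor$ and adjusting $K$ gives both claims. ∎

Comment: The same proof works for real Haar projectors.

## 6. Insulators at Large $d$: Free Probability

The insulators of Section 5 are rare. We now show that at large $d$ a typical interval of bounded length is already stiff and extendable.

### 6.1 A reduction

Given $\delta$, fix integers $q$ and $r_0$ with

$$\tfrac14-\delta<\rho:=r_0/q^2<\tfrac14 .$$

Put $n=\lfloor d/q\rfloor$. For large $d$ we have $r\le r_0n^2$.

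Realize each $R_k$ as the span of $r$ independent standard Gaussian vectors, and restrict every site to its first $qn$ basis states. On the restricted space the constraints are the truncated vectors, which are again standard Gaussian. Add $r_0n^2-r$ further independent Gaussian constraints at each bond. The result is a Haar random chain whose ground states are ground states of $H$.

We may therefore assume

$$d=qn,\qquad r=\rho d^2 .$$

Now $t$ and the numbers $Z_u=D_u/d^u$ depend on $\rho$ but not on $n$. Set

$$\kappa=\tfrac12-\sqrt\rho,\qquad \sigma=\min(\kappa/3,\;t/2).$$

**Lemma 5.** *For each fixed $w$, an interval of $w$ sites is stiff, right-extendable and left-extendable with probability tending to one as $n\to\infty$.*

What matters is that $\sigma$ does not depend on $w$.

### 6.2 The limiting operators

Let $\omega$ range over a finite set of *letters*, each with a nonempty support in $\{1,\dots,w\}$. Let $Y_\omega$ be independent normalized GUE matrices on $(\mathbb C^n)^{\otimes w}$, each acting on the sites in its support.

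Consider the Hilbert space with orthonormal basis the words in these letters, where letters with disjoint supports are allowed to commute. Let $\mathsf a_\omega$ be the isometry that prefixes a word by $\omega$. If the supports of $\omega\ne\omega'$ meet, then $\mathsf a_\omega^\dagger\mathsf a_{\omega'}=0$. Otherwise $\mathsf a_\omega$ commutes with $\mathsf a_{\omega'}$ and $\mathsf a_{\omega'}^\dagger$. The operators $\mathsf Y_\omega=\mathsf a_\omega+\mathsf a_\omega^\dagger$ are the standard model of a $\Gamma$-independent semicircular family, and the empty word defines a trace on the algebra they generate [16].

**Theorem (Chen, Garza-Vargas and van Handel [15, Section 9]).** *For every noncommutative polynomial $\phi$, we have $\|\phi(Y)\|\to\|\phi(\mathsf Y)\|$ in probability as $n\to\infty$.*

As usual, this extends to fixed matrix coefficients, because an isometric $*$-homomorphism is completely isometric. We write each site as $\mathbb C^q\otimes\mathbb C^n$ and take coefficients in $M_q^{\otimes w}$.

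Say that random matrices $M$ have *limit* $\mathsf M$ if for every $\epsilon>0$ some such polynomial satisfies $\|\phi(\mathsf Y)-\mathsf M\|<\epsilon$ and, with probability tending to one, $\|\phi(Y)-M\|<\epsilon$. By the theorem, limits are unique and respect algebraic operations, norms, and continuous functions of Hermitian operators.

For a nonempty set $T$ of sites we need a limiting version $E_T$ of the normalized partial trace. Put an expression in normal order, with all $\mathsf a$'s to the left of all $\mathsf a^\dagger$'s. Delete each monomial containing a letter whose support meets $T$. Then apply $\operatorname{tr}^q_T$, the normalized trace over the factors $\mathbb C^q$ in $T$.

If $\omega,\omega'$ have support $T$ and do not occur in $c$, the relations above give

$$\mathsf a_\omega^\dagger\,(\operatorname{tr}^q_Tc)\,\mathsf a_{\omega'}=\delta_{\omega\omega'}E_T(c).\tag{9}$$

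For every $T$ we include $p$ spare letters with support $T$, where $p$ is chosen at the end. We apply $E_T$ only to operators free of spare letters. By Eq. (9), $E_T$ is then a well-defined contraction. Factors that do not touch $T$ can be pulled out of it, and $E_TE_{T'}=E_{T\cup T'}$. Taking $T$ to be all the sites gives the trace $\tau$.

At bond $k$ define

$$X=\frac1q\sum_{\mu,\mu'=1}^{q^2}|\mu\rangle\langle\mu'|\otimes\frac{Y_{\mu\mu'}+iY'_{\mu\mu'}}{\sqrt2},$$

using $2q^4$ letters of its own, supported on $\{k,k+1\}$. This matrix has independent, identically distributed complex Gaussian entries. We may thus take $R_k=\operatorname{range}(XJ)$, where $J$ is a fixed projector of rank $r_0$ on $\mathbb C^q\otimes\mathbb C^q$.

The limit of $X$ is $\mathsf X=\mathsf A+\mathsf B^\dagger$, where

$$\mathsf A=\frac1q\sum|\mu\rangle\langle\mu'|\otimes\frac{\mathsf a_{\mu\mu'}+i\mathsf a'_{\mu\mu'}}{\sqrt2},\qquad 
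\mathsf B=\frac1q\sum|\mu'\rangle\langle\mu|\otimes\frac{\mathsf a_{\mu\mu'}-i\mathsf a'_{\mu\mu'}}{\sqrt2}.$$

Applying Eq. (9) entry by entry shows that, for $c$ free of the letters of bond $k$,

$$\mathsf A^\dagger c\,\mathsf A=\mathsf B^\dagger c\,\mathsf B=E_{\{k,k+1\}}(c).\tag{10}$$

In particular $\mathsf A$ and $\mathsf B$ are isometries, and $\|\mathsf X\|\le2$.

### 6.3 Proof of Lemma 5

We show by induction on the length of $[a,b]\subseteq[1,w]$ that $G_{[a,b]}$ has a limit $\mathsf G_{[a,b]}$ built from the sites and bonds of $[a,b]$. We also show that for $a\le k<b$, with $u=k-a+1$ and $v=b-k$,

$$E_{[k+1,b]}\mathsf G_{[a,b]}=\frac{Z_{u+v}}{Z_u}\,\mathsf G_{[a,k]},\qquad E_{[a,k]}\mathsf G_{[a,b]}=\frac{Z_{u+v}}{Z_v}\,\mathsf G_{[k+1,b]}.\tag{11}$$

These identities imply $\tau(\mathsf G_I)=Z_{|I|}$. For one site there is nothing to prove.

For the inductive step fix $k$, and put

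$$\pi=\mathsf G_{[a,k]}\mathsf G_{[k+1,b]},\qquad e=\mathsf G_{[a,k-1]}\mathsf G_{[k+2,b]},\qquad \mathsf M=\pi\mathsf XJ .$$

The projector $e$ commutes with $\mathsf A$, $\mathsf B$ and $J$, and $\pi e=\pi$. So $\mathsf M=\mathsf MJe$. By Eq. (10), the induction hypothesis and Eq. (1),

$$\mathsf A^\dagger\pi\mathsf A=y\,e,\qquad \mathsf B^\dagger J\mathsf B=\rho,\qquad y:=\frac{Z_uZ_v}{Z_{u-1}Z_{v-1}}\ge\frac14 .\tag{12}$$

*Stiffness.* For $\xi$ in the range of $Je$, Eq. (12) gives

$$\|\mathsf M\xi\|\ge\|\pi\mathsf A\xi\|-\|\mathsf B^\dagger J\xi\|\ge(\sqrt y-\sqrt\rho)\|\xi\|\ge\kappa\|\xi\|.$$

Hence the finite matrix $M=G_{[a,k]}G_{[k+1,b]}XJ$ is bounded below by $\kappa-o(1)$ on the range of $JG_{[a,k-1]}G_{[k+2,b]}$. It vanishes on the orthogonal complement.

Every $z$ in the target of the matching map is $X\xi$ for some $\xi$ in that range, and $C^\dagger z=M\xi$. Since $\|X\|\le2+o(1)$, we get $\|C^\dagger z\|\ge(\kappa/2-o(1))\|z\|$, as required.

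*The limit of the projector.* The range of $M$ is the orthogonal complement of $W_{[a,b]}$ in $W_{[a,k]}\otimes W_{[k+1,b]}$. The nonzero singular values of $M$ stay away from zero, so its range projector is a fixed continuous function of $MM^\dagger$. Therefore $G_{[a,b]}$ has the limit $\pi-Q$, where $Q$ projects onto the range of $\mathsf M$. By uniqueness of limits, this does not depend on $k$.

The projector $Q$ is a norm limit of linear combinations of the powers $(\pi\mathsf XJ\mathsf X^\dagger\pi)^i$ with $i\ge1$. Expand such a power using $\mathsf X=\mathsf A+\mathsf B^\dagger$, and contract neighboring pairs by Eq. (12) for as long as possible. Each contraction preserves the alternating form of the word. A term ends in one of two ways:

1. It becomes a scalar multiple of $\pi$.
2. Some operators of bond $k$ remain, with every $\mathsf A,\mathsf B$ to the left of every $\mathsf A^\dagger,\mathsf B^\dagger$.

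If $T$ meets $\{k,k+1\}$, then $E_T$ kills the terms of the second kind. Hence $E_T(Q)=c\,E_T(\pi)$, with one scalar $c$ for all such $T$.

The projectors $Q$ and $Je$ are the range and the support of $\mathsf M$, so they have equal trace. Thus $\tau(Q)=\rho\,\tau(e)$, while $\tau(\pi)=y\,\tau(e)$. This gives $c=\rho/y$, and

$$E_{[k+1,b]}\mathsf G_{[a,b]}=(1-\rho/y)\,Z_v\,\mathsf G_{[a,k]} .$$

By Eq. (1), $(1-\rho/y)Z_uZ_v=Z_{u+v}$. This proves the first identity in Eq. (11), and the second is symmetric. The induction is complete.

*Extendability.* We must pass from $E_T$ to the true normalized partial trace $\operatorname{tr}_T$, for $T=[k+1,b]$. Let $\mathsf a_1,\dots,\mathsf a_p$ belong to the spare letters on $T$, and put $\mathsf F=\operatorname{tr}^q_T\mathsf G_{[a,b]}$.

The $\mathsf a_i$ have orthogonal ranges, so $\|\sum_i\mathsf a_i\mathsf F\mathsf a_i^\dagger\|\le1$ and $\|\sum_i\mathsf a_i\mathsf F\mathsf a_i\|\le\sqrt p$. The same holds with $1$ in place of $\mathsf F$. By Eq. (9),

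$$\Big\|\frac1p\sum_i\mathsf Y_i\mathsf F\mathsf Y_i-E_T\mathsf G_{[a,b]}\Big\|\le\frac3{\sqrt p},\qquad \Big\|\frac1p\sum_i\mathsf Y_i^2-1\Big\|\le\frac3{\sqrt p}.$$

After substituting Eq. (11), both inequalities hold for the finite matrices up to $o(1)$. The map $\operatorname{tr}_T$ is a contraction, and $\operatorname{tr}_T(Y_iFY_i)=\operatorname{tr}_T(FY_i^2)$ for $F=\operatorname{tr}^q_TG_{[a,b]}$. Hence

$$\Big\|\operatorname{tr}_TG_{[a,b]}-\frac{Z_{u+v}}{Z_u}G_{[a,k]}\Big\|\le\frac6{\sqrt p}+o(1).$$

Both operators are supported on $W_{[a,k]}$, and $Z_{u+v}/Z_u\ge tZ_v\ge t\,2^{-w}$. Choose $p$ with $6/\sqrt p<t\,2^{-w-1}$. Then $\operatorname{tr}_TG_{[a,b]}\ge\frac t2Z_vG_{[a,k]}$ with probability tending to one. Multiplying by $d^v$ gives Eq. (3). Left-extendability is symmetric. ∎

### 6.4 Proof of Theorem 2

The constants $\sigma$, $t$ and $\ell$ depend only on $\delta$. Put $\gamma=(\ln2)/(2\alpha)$ and define $\theta$ by $(1-\theta)^{2\ell}=e^{-\gamma}$.

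In a segment of $2j\ell$ sites, call a site *bad* if some subinterval of at most $4\ell$ sites starting there fails one of the three properties in Lemma 5. By that lemma there is $d_0(\delta,\alpha)$ such that, for $d\ge d_0$, each site is bad with probability at most $\theta(1-\theta)^{8\ell}$.

Each of these events is jointly independent of all but at most $8\ell$ of the others. Under these two conditions the Lovász local lemma [17] says that no site is bad with probability at least $(1-\theta)^{2j\ell}=e^{-\gamma j}$. A segment with no bad site is an insulator. Lemma 4 now gives all three claims, since $\sum_LL^{-\alpha}$ converges. ∎

Comment: Verstraete and Cirac [18] showed that every state is within squared distance $2\sum_x\varepsilon_x(\psi,\chi)$ of an MPS of bond dimension $\chi$. Under the hypotheses of Theorem 2, bond dimension $d^{2\lceil N^{2/\alpha}\rceil}$ therefore approximates the whole ground state with expected squared error at most $2K/N$.

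## 7. Is the Factor $\log d$ Needed?

It is, and a single bond already forces it.

*Proof of Theorem 3.* Let $\chi=\lfloor\sqrt d\rfloor$. We use two standard facts [11]:

1. For a fixed unit vector $\xi\in\mathbb C^d\otimes\mathbb C^d$, the probability that $\|P_x\xi\|^2<r/(2d^2)$ is at most $e^{-cr}$, with $c>0$ absolute.
2. For fixed $\epsilon$, the unit vectors of Schmidt rank at most $\chi$ have an $\epsilon$-net of size $e^{O(\chi d)}$.

Take $\epsilon=\sqrt\delta/5$. Since $\chi d=o(r)$, a union bound shows that, with probability tending to one, every unit vector $\xi$ of Schmidt rank at most $\chi$ satisfies

$$\|P_x\xi\|\ge\sqrt{\delta/2}-\epsilon\ge\sqrt\delta/2 .$$

On this event, any unit vector $\phi\in\ker P_x$ on the two sites has $|\langle\xi|\phi\rangle|^2\le1-\delta/4$ for all such $\xi$. Its squared Schmidt coefficients beyond the first $\chi$ therefore sum to at least $\delta/4$. Each of them is at most $1/(\chi+1)\le d^{-1/2}$. So $\phi$ has entropy at least $\frac\delta8\log d$.

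Now take any ground state and measure all sites except $x$ and $x+1$ in the computational basis. Every outcome leaves a state in $\ker P_x$. Local measurements do not increase the average entanglement entropy, so the ground state obeys the same lower bound. ∎

## 8. Summary and Open Problems

For every $r<d^2/4$, a generic chain has a ground state that can be truncated at a given cut, to any fixed accuracy and with probability close to one, using a rank independent of $N$. For $r\le(1/4-\delta)d^2$ and $d$ large enough, there is a ground state that obeys an area law in expectation. Any exponential lower bound on the exact Schmidt rank in these regimes must therefore count coefficients of vanishing total weight.

We leave the following questions open.

1. Does the area law hold for all $d$ and all $r<d^2/4$? Our $d_0$ is not explicit, and the insulators of Section 5 are too rare to reach $\alpha>1$.
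2. What happens at $r=d^2/4$? There $t=0$, and Eq. (2) gives no lower bound.
3. Can the truncation error be made polynomially small in $\chi$? This would give MPS approximations of polynomial bond dimension. One route would be to show that the effects of separated insulators multiply.
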